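# A Short Proof of the Representer Theorem for Learning Koopman Operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note concerns Khosravi's generalized representer theorem, which reduces the constrained and regularized learning of a Koopman operator to finitely many parameters. We prove it from one projection identity and compactness in a finite-dimensional space. The proof has no case distinction, uses no weak topology, and obtains existence without convexity. The matrix programs for the operator, Frobenius and nuclear norms then follow from a single factorization. Finally, we give examples showing that the original existence argument has a gap, which the present proof closes, and that uniqueness can fail for a zero regularization weight and for the squared operator norm.

## I. Introduction

The Koopman operator describes a nonlinear dynamical system through its linear action on observables [1]. It is often estimated from data on a fixed finite dictionary [2], or within the class of Hilbert–Schmidt operators [3]. Khosravi [4] poses the estimation problem over all bounded operators, with a general loss, regularizer and constraint set. His main result, the generalized representer theorem [4, Theorem 8], gives a solution that is a finite combination of rank-one operators built from the data, together with conditions for existence and uniqueness. Our theorem numbers and comments on [4] refer to its arXiv text.

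Representer theorems are traditionally proved by projecting a candidate onto the span of the data [5]; see [6] for a general framework. Abernethy, Bach, Evgeniou and Vert [7, Theorem 3] obtained a two-sided version for compact operators with spectral penalties, assuming that a solution exists. The work closest to ours is that of Marteau-Ferey, Bach and Rudi [8, Theorem 1]. For positive semidefinite operators with spectral penalties, they project first and then obtain a minimizer by finite-dimensional compactness. A related theorem with an operator-norm penalty appears in [9]. These operator results do not cover the general regularizers and constraints of [4].

The proof in [4], the only one of that theorem known to us, finds a solution in the infinite-dimensional operator space and projects it afterwards. The projection is treated separately with and without a constraint on the image. For existence, the proof invokes the principle that a proper, convex, coercive and lower semicontinuous function attains its minimum. This principle rests on weak compactness in reflexive spaces, and it fails in the space of bounded operators (Example 1).

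In view of this, we adopt the order of steps used in [8]. We keep the projection of [4], but represent the point evaluations inside the prescribed image space, so that one identity covers every case. The ingredients are thus known. The contribution is a short and complete proof of the general theorem, under weaker hypotheses and with no infinite-dimensional optimization theory. It is given in Section IV. Section V derives the explicit matrix programs, including the Tikhonov case [4, Theorem 1], and Section VI contains the examples.

## II. Notation and Preliminaries

We write $[n]=\{1,\ldots,n\}$. For a real Hilbert space $\mathcal H$, the space $\mathcal L(\mathcal H)$ of bounded operators carries the operator norm $\|\cdot\|$, and all topological terms refer to this norm. The orthogonal projection onto a closed subspace $\mathcal W$ is $\Pi_{\mathcal W}$, and $z\otimes g$ is the operator $h\mapsto\langle g,h\rangle z$. The function $\delta_{\mathcal C}$ is $0$ on the set $\mathcal C$ and $+\infty$ elsewhere. The set on which a function $\mathcal R$ is finite is $\operatorname{dom}\mathcal R$. A function is *coercive* if its sublevel sets are bounded.

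Besides the Riesz representation theorem, Sections III and IV use two facts about finite-dimensional spaces:

- A lower semicontinuous function attains its minimum on a non-empty, closed and bounded set.
- A convex function $\mathbb R^m\to\mathbb R$ is continuous [10, Corollary 10.1.1].

## III. Learning Koopman Operator

Let $\mathcal H$ be a Hilbert space of real functions on a set $\mathcal X$. If $\mathcal H$ is closed under composition with $f:\mathcal X\to\mathcal X$, the Koopman operator of the system $x_{k+1}=f(x_k)$ is $g\mapsto g\circ f$. The data consist of states $x_0,\ldots,x_{n_s}$, observables $g_1,\ldots,g_{n_g}\in\mathcal H$, and a matrix $Y\in\mathbb R^{n_s\times n_g}$ whose entry $y_{kl}$ is a possibly noisy value of $g_l(x_k)$. A candidate $K\in\mathcal L(\mathcal H)$ predicts $Y$ by

$$
P(K):=\big[(Kg_l)(x_{k-1})\big]_{k\in[n_s],\,l\in[n_g]}.
$$

Fix an index set $\mathcal I\subseteq[n_s]\times[n_g]$ and a loss $\ell:\mathbb R^{|\mathcal I|}\times\mathbb R^{|\mathcal I|}\to[0,\infty)$. The empirical loss is $\mathcal E_\ell(K):=\ell(P(K)_{\mathcal I},Y_{\mathcal I})$, where the subscript selects the entries indexed by $\mathcal I$.

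Put $\mathcal G:=\operatorname{span}\{g_1,\ldots,g_{n_g}\}$. For a closed subspace $\mathcal W\subseteq\mathcal H$, let

$$
\mathcal F:=\{K\in\mathcal L(\mathcal H)\mid K(\mathcal G)\subseteq\mathcal W\}.
$$

The choice $\mathcal W=\mathcal H$ gives $\mathcal F=\mathcal L(\mathcal H)$. Given a regularizer $\mathcal R:\mathcal L(\mathcal H)\to[0,\infty]$, a weight $\lambda\ge0$ and a constraint set $\mathcal C\subseteq\mathcal L(\mathcal H)$, the learning problem is

$$
\min_{K\in\mathcal F}\ \mathcal J(K):=\mathcal E_\ell(K)+\overline{\mathcal R}(K),
\qquad \overline{\mathcal R}:=\lambda\mathcal R+\delta_{\mathcal C}. \tag{1}
$$

We take $0\cdot\infty=\infty$, so that, as in [4], the part of $\mathcal F$ on which $\mathcal J$ is finite is

$$
\mathcal D:=\mathcal F\cap\operatorname{dom}\mathcal R\cap\mathcal C .
$$

A *solution* of (1) is a minimizer that lies in $\mathcal D$. We make the same two assumptions as [4].

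**Assumption 1.** Evaluation at each of $x_0,\ldots,x_{n_s-1}$ is a bounded functional on $\mathcal H$.

Let $v_k\in\mathcal H$ be the Riesz representer of evaluation at $x_{k-1}$, and put $u_k:=\Pi_{\mathcal W}v_k$. Then $P$ is linear and continuous, and

$$
w(x_{k-1})=\langle v_k,w\rangle=\langle u_k,w\rangle\qquad\text{for all } w\in\mathcal W. \tag{2}
$$

Choose any vectors $z_1,\ldots,z_{n_z}$ whose span $\mathcal Z$ satisfies

$$
u_1,\ldots,u_{n_s}\in\mathcal Z\subseteq\mathcal W. \tag{3}
$$

This includes the three choices made in [4]: $z_k=v_k$ when $\mathcal W=\mathcal H$, $z_k=\Pi_{\mathcal W}v_k$ for general $\mathcal W$, and a basis of $\mathcal W$ when its dimension is finite.

**Assumption 2.** Every $K\in\mathcal L(\mathcal H)$ satisfies $\overline{\mathcal R}(K^\circ)\le\overline{\mathcal R}(K)$, where $K^\circ:=\Pi_{\mathcal Z}K\Pi_{\mathcal G}$.

## IV. Generalized Representer Theorem

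Let $\mathcal M$ be the finite-dimensional space of operators

$$
K_A:=\sum_{k=1}^{n_z}\sum_{l=1}^{n_g}a_{kl}\,z_k\otimes g_l,\qquad A=[a_{kl}]\in\mathbb R^{n_z\times n_g}.
$$

Their ranges lie in $\mathcal Z\subseteq\mathcal W$, so $\mathcal M\subseteq\mathcal F$.

**Theorem 1 (Generalized Representer Theorem).** *Under Assumptions 1 and 2, the following statements hold.*

*(i) If (1) has a solution, then it has a solution in $\mathcal M$.*

*(ii) If $\mathcal D$ is non-empty and closed, $\ell(\cdot,Y_{\mathcal I})$ and $\mathcal R$ are lower semicontinuous, and $\overline{\mathcal R}$ is coercive, then (1) has a solution in $\mathcal M$.*

*(iii) If $\lambda>0$, $\mathcal D$ and $\ell(\cdot,Y_{\mathcal I})$ are convex, and $\mathcal R$ is strictly convex on $\mathcal D$, then (1) has at most one solution.*

*Proof.* Let $K\in\mathcal F$. If $(b_j)$ is an orthonormal basis of $\mathcal G$, then $K^\circ=\sum_j(\Pi_{\mathcal Z}Kb_j)\otimes b_j$, which belongs to $\mathcal M$ by bilinearity of $\otimes$. Both $Kg_l$ and $K^\circ g_l=\Pi_{\mathcal Z}Kg_l$ lie in $\mathcal W$. Hence (2) and $u_k\in\mathcal Z$ give

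$$
(K^\circ g_l)(x_{k-1})=\langle u_k,\Pi_{\mathcal Z}Kg_l\rangle=\langle u_k,Kg_l\rangle=(Kg_l)(x_{k-1}). \tag{4}
$$

So $K^\circ$ and $K$ have the same empirical loss, and by Assumption 2,

$$
K^\circ\in\mathcal M\quad\text{and}\quad\mathcal J(K^\circ)\le\mathcal J(K)\qquad\text{for all }K\in\mathcal F. \tag{5}
$$

(i) By (5), if $K$ is a solution, then so is $K^\circ$.

(ii) Fix $K_0\in\mathcal D$ and consider the set $\{K\in\mathcal M\cap\mathcal D\mid\mathcal J(K)\le\mathcal J(K_0)\}$. It contains $K_0^\circ$ by (5). It is bounded because $\overline{\mathcal R}$ is coercive and $\overline{\mathcal R}\le\mathcal J$. It is closed because $\mathcal J=\mathcal E_\ell+\lambda\mathcal R$ is lower semicontinuous on the closed set $\mathcal M\cap\mathcal D$. Since $\mathcal M$ is finite-dimensional, $\mathcal J$ has a minimizer $\hat K$ on this set, and $\hat K$ then minimizes $\mathcal J$ on all of $\mathcal M$. By (5), $\mathcal J(\hat K)\le\mathcal J(K^\circ)\le\mathcal J(K)$ for every $K\in\mathcal F$.

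(iii) On the convex set $\mathcal D$, the function $\mathcal E_\ell$ is convex and $\lambda\mathcal R$ is strictly convex. The midpoint of two distinct solutions would therefore have a smaller cost than both. $\blacksquare$

**Remark 1.** Theorem 1 contains [4, Theorem 8]. Part (i) is its first assertion. Its existence assertion assumes that $\mathcal D$ is non-empty, closed and convex, that $\ell(\cdot,Y_{\mathcal I})$ is convex, that $\mathcal R$ is convex and lower semicontinuous, and that $\overline{\mathcal R}$ is coercive. A finite convex loss is continuous, so (ii) applies. Its uniqueness assertion adds strict convexity of $\mathcal R$ on $\mathcal D$, and follows from (ii) and (iii). That assertion must be read with $\lambda>0$, as the weight is first introduced in [4], since it is false for $\lambda=0$ (Example 3).

## V. Cases of Interest

The proof of the main theorem is now complete. This section shows that the explicit programs of [4] also follow without computations in coordinates.

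### A. Passing from Operators to Matrices

Let $N$ be the operator norm, the Frobenius norm $\|\cdot\|_{\mathrm F}$, or the nuclear norm, with value $+\infty$ outside the corresponding class of operators. We use the standard ideal property of these norms for operators between Hilbert spaces [11, §18]:

$$
N(SKT)\le N(K)\qquad\text{whenever }\|S\|\le1\text{ and }\|T\|\le1. \tag{6}
$$

Let $Z$ and $G$ be the Gram matrices of $(z_k)$ and $(g_l)$, and put $Q:=[z_j(x_{k-1})]_{k\in[n_s],\,j\in[n_z]}$. For the choice $z_k=u_k$, equation (2) gives $Q=Z$.

**Lemma 2.** *For every $A$, we have $P(K_A)=QAG$ and $N(K_A)=N(Z^{1/2}AG^{1/2})$.*

*Proof.* Evaluating $K_Ag_l=\sum_j[AG]_{jl}\,z_j$ at $x_{k-1}$ gives the first identity.

For the second, define $\Phi c:=\sum_kc_kz_k$ and $\Psi d:=\sum_ld_lg_l$, so that $K_A=\Phi A\Psi^*$, $\Phi^*\Phi=Z$ and $\Psi^*\Psi=G$. The polar decompositions of $\Phi$ and $\Psi$ provide partial isometries $U$ and $T$ with

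$$
\Phi=UZ^{1/2},\quad U^*\Phi=Z^{1/2},\qquad \Psi=TG^{1/2},\quad T^*\Psi=G^{1/2}.
$$

Thus $B:=Z^{1/2}AG^{1/2}$ satisfies $K_A=UBT^*$ and $B=U^*K_AT$. Applying (6) to both equalities gives $N(K_A)=N(B)$. $\blacksquare$

### B. Learning Koopman Operator with Norm Regularization

For $\lambda>0$ and $p\in\{1,2\}$, consider

$$
\min_{K\in\mathcal F}\ \mathcal J(K)=\|P(K)-Y\|_{\mathrm F}^2+\lambda N(K)^p. \tag{7}
$$

**Theorem 3.** *Under Assumption 1, problem (7) has a solution in $\mathcal M$. The operator $K_A$ is a solution if and only if $A$ solves*

$$
\min_{A\in\mathbb R^{n_z\times n_g}}\ \|QAG-Y\|_{\mathrm F}^2+\lambda N(Z^{1/2}AG^{1/2})^p. \tag{8}
$$

*For the choice $z_k=u_k$, $k\in[n_s]$, there is exactly one solution $\hat K$ in $\mathcal M$. In this case, $K\in\mathcal F$ solves (7) if and only if $K^\circ=\hat K$ and $N(K)=N(\hat K)$.*

*Proof.* Assumption 2 follows from (6), so (5) holds. As $N$ is a norm on the finite-dimensional space $\mathcal M$, the cost $\mathcal J$ is continuous and coercive there and has a minimizer $\hat K\in\mathcal M$. By (5), every minimizer on $\mathcal M$ solves (7). By Lemma 2, $\mathcal J(K_A)$ is the objective of (8). This proves the first two claims.

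Now let $z_k=u_k$, and let $K$ be any solution. Then $P(K)=P(\hat K)$. Otherwise their midpoint would cost less, since the quadratic loss is strictly convex in $P(K)$ and $N^p$ is convex. Equality of the costs now gives $N(K)=N(\hat K)$. By (2), we also have $\langle z_k,(K-\hat K)g_l\rangle=0$ for all $k$ and $l$, that is, $K^\circ=\hat K^\circ$. The map $K\mapsto K^\circ$ fixes every element of $\mathcal M$. Hence $K^\circ=\hat K$, and $K=\hat K$ if $K\in\mathcal M$.

Conversely, if $K\in\mathcal F$ satisfies $K^\circ=\hat K$ and $N(K)=N(\hat K)$, then $\mathcal J(K)=\mathcal J(\hat K)$ by (4). $\blacksquare$

**Remark 2.** The squared Frobenius norm gives [4, Theorem 10], with uniqueness in $\mathcal F$ by Theorem 1(iii). The nuclear norm gives [4, Theorem 12]. The squared operator norm gives the existence statements, representations and matrix programs of [4, Theorems 1, 3 and 4]. Those three theorems also claim uniqueness in all of $\mathcal F$, which is false (Example 2). The last part of Theorem 3 replaces that claim with a description of all solutions.

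## VI. Examples

Take $\mathcal X=\{0,1,2,\ldots\}$, let $f$ be the identity map, and let $\mathcal H=\mathcal W=\ell^2(\mathcal X)$, with standard basis $e_0,e_1,\ldots$. Use the data $n_s=n_g=1$, $x_0=x_1=0$, $g_1=e_0$ and $y_{11}=1$. Assumption 1 holds with $v_1=e_0$, and we take $z_1=e_0$. The quadratic loss is

$$
\mathcal E_\ell(K)=\big(1-\langle e_0,Ke_0\rangle\big)^2 .
$$

**Example 1 (Existence needs Assumption 2).** Let $\lambda=1$, $\mathcal R(K)=\|K\|^2$, and

$$
\mathcal C=\Big\{\operatorname{diag}(1,d_1,d_2,\ldots)\ \Big|\ d_j\to0,\ \ \sum_{j\ge1}2^{-j}d_j=1\Big\}.
$$

The set $\mathcal D=\mathcal C$ is non-empty, closed and convex, and $\mathcal R$ is convex, continuous and coercive. On $\mathcal C$ the loss vanishes, so $\mathcal J(K)=\|K\|^2\ge1$. Taking $d_j=(1-2^{-n})^{-1}$ for $j\le n$ and $d_j=0$ for $j>n$, with $n\to\infty$, shows that the infimum is $1$. A minimizer would have $|d_j|\le1$ for all $j$. The sum condition would then force $d_j=1$ for all $j$, contradicting $d_j\to0$.

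Thus there is no solution, although every hypothesis of the existence assertion in [4, Theorem 8] holds except Assumption 2. The existence step in [4] does not use Assumption 2, so it is not valid as written. $\triangle$

**Example 2 (The squared operator norm).** Let $\lambda>0$, $\mathcal R(K)=\|K\|^2$ and $\mathcal C=\mathcal L(\mathcal H)$. With $a=\langle e_0,Ke_0\rangle$, we have

$$
\mathcal J(K)\ge(1-a)^2+\lambda a^2\ge\frac{\lambda}{1+\lambda}.
$$

Both $(1+\lambda)^{-1}e_0\otimes e_0$ and $(1+\lambda)^{-1}I$ attain this bound, where $I$ is the identity operator. Both remain solutions if $\mathcal W$ is replaced by $\operatorname{span}\{e_0\}$. $\triangle$

**Example 3 (Zero weight).** Replace $\mathcal X$ by $\{0,1\}$, so that $\mathcal H=\mathbb R^2$. Let $\lambda=0$, $\mathcal R(K)=\|K\|_{\mathrm F}^2$ and $\mathcal C=\{K\mid\|K\|_{\mathrm F}\le2\}$. Apart from $\lambda>0$, all hypotheses of Theorem 1(ii) and (iii) hold. Yet $e_0\otimes e_0$ and $I$ are distinct solutions, each with cost zero. $\triangle$

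## VII. Conclusion

We proved the generalized representer theorem by showing that every candidate operator can be replaced, at no greater cost, by one in a fixed finite-dimensional space. Making this reduction before minimizing gives both the representation and the existence of a solution, and leaves convexity to be used only for uniqueness. Combined with the polar decomposition, the same reduction yields the matrix programs for the operator, Frobenius and nuclear norms.
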